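# THE OPTIMAL BOTTLENECK OF HIERARCHICAL SLICED-WASSERSTEIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical slicing compares distributions of symmetric positive definite (SPD) matrices by computing a bank of $k$ projections and mixing them into many slices. We ask how wide the bank must be to determine the sliced-Wasserstein distance between two $n$-point sets within a factor $1\pm\varepsilon$, with probability $1-\delta$. For every fixed order $p\ge1$ and in every ambient dimension, $k=O(\varepsilon^{-2}\log^2n\,\log(1/\delta))$ suffices, whereas flat slicing can require $n^{\Omega(1)}$ projections. This width is optimal up to a constant among all adaptive projection algorithms, until it reaches the ambient dimension. The result is a sharp Johnson–Lindenstrauss lemma for sliced transport, with one more logarithm than the lemma for the Wasserstein distance. In particular, a Gaussian map that preserves all pairwise distances within one percent can shrink the sliced distance by a power of $n$. For large collections of point sets, even a linear bottleneck fitted to the data cannot improve on the random one.

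## 1 INTRODUCTION

A $d\times d$ covariance descriptor has $m=d(d+1)/2$ log-coordinates, so projection is often the main expense of sliced-Wasserstein (SW) comparison on SPD matrices (Bonet et al., 2023). Hierarchical slicing computes only $k$ projections and forms $L$ random combinations of them (Nguyen et al., 2023b).

Anonymous (2027) develop the SPD version, SPDHSW, and show that its variance is $V_b(k)+V_w(k)/L$. The floor $V_b(k)$ is the error that mixing cannot remove. They compute its degree-two harmonic part and leave the decay of the remainder open. Their synthetic experiments find RMS-error gains of 1.17–1.43 over $k$ flat slices.

This raises a question about the bank itself: *how many projections of two point sets contain their sliced distance, and does mixing extract it as well as any method could?* The Johnson–Lindenstrauss lemma does not answer it. A map that nearly preserves pairwise distances nearly preserves the cost of each coupling. The sliced distance, however, uses a different coupling in each direction, and almost all of its value can come from very rare directions.

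We determine the answer, up to constants depending only on $p$:

$$\min\Big\{m,\ \frac{\log^2n\,\log(1/\delta)}{\varepsilon^2}\Big\}.$$

The second term is attained by the unmodified hierarchical estimator with a single bank.

**Contributions.** **(i) An exponential gain from mixing.** If one slice has relative variance $\kappa-1$, then $k$ flat slices have relative variance $(\kappa-1)/k$. We prove that the relative floor is $O(\log^2(e\kappa)/k)$ once $k\gtrsim\log^2(e\kappa)$, and we give a dimension-free high-probability guarantee (Theorem 1). **(ii) A separation from ordinary dimension reduction.** We construct $n$-point sets whose sliced distance grows by a power of $n$ when one coordinate is stretched by a constant. On these sets both flat slicing and the usual Johnson–Lindenstrauss width fail (Proposition 1, Corollary 2). **(iii) Optimality.** We prove matching lower bounds for adaptive algorithms (Theorem 2) and for data-dependent linear maps (Theorem 3).

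## 2 RELATED WORK

**Hierarchical slicing and the precision of sliced estimates.** The estimator is due to Nguyen et al. (2023b). Its population identity and variance decomposition are due to Anonymous (2027). Monte Carlo bounds for flat slicing are additive or scale with the directional variance (Nadjahi et al., 2020; Nietert et al., 2022). We know of no earlier relative-error guarantee for arbitrary point sets from polylogarithmically many projections.

**Sampling by random subspaces.** Klartag & Regev (2011) show that a random half-dimensional subspace accurately samples any subset of $\mathbb S^{m-1}$ of measure at least $Ce^{-cm^{1/3}}$. Their work is the closest precedent for our upper bound, and we take from it the use of hypercontractivity to obtain a logarithmic dependence on rarity. For $k$-dimensional subspaces, Grupel (2018, Theorem 1.4) bounds the relative variance for a set by at most $(\kappa-1)/k$, where $1/\kappa$ is its measure. We need non-orthogonal banks whose width does not grow with $m$. We treat them by a moment computation based on the Gaussian Hölder inequality of Chen et al. (2015).

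**Dimension reduction.** By Johnson & Lindenstrauss (1984), $O(\varepsilon^{-2}\log n)$ dimensions preserve the Wasserstein distance between $n$-point sets. Izzo et al. (2021) treat barycenters, and Rowland et al. (2019) pool slices to approximate ground distances. These results do not concern preservation of SW. Our passage from random inputs to data-dependent maps follows the net argument of Larsen & Nelson (2016). Removing adaptivity by rotational invariance is a standard device, used for trace estimation by Wimmer et al. (2014).

**Sliced versus unsliced transport.** Comparisons that lose a power of the number of atoms appear in Carrière et al. (2017), Doss et al. (2023, Lemma 3.1), and Niles-Weed & Shkrob (2026). The auxiliary bound in Theorem 1(c) combines their anti-concentration arguments. Our hard pair belongs to the family of hidden-direction Gaussian perturbations (Diakonikolas et al., 2017), which also motivates the examples of Niles-Weed & Shkrob. The new feature we need is its sensitivity to a well-conditioned linear map.

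## 3 BACKGROUND AND PROJECTION MODEL

**Symmetric log-space.** Frobenius-orthonormal coordinates of the matrix logarithm identify the SPD cone with $\mathbb R^m$. They turn Frobenius-uniform SPDSW into Euclidean SW (Bonet et al., 2023). We therefore work in $\mathbb R^m$, for any $m\ge1$.

Fix $p\in[1,\infty)$. The positive constants $c,C$ depend only on $p$ and may change between occurrences. Throughout, $Z\sim\mathcal N(0,1)$, $g$ is a standard Gaussian vector, and $U$ is uniform on the unit sphere. For distinct probability measures $\mu,\nu$ with finite $p$th moments, put

$$h(v)=W_p^p(v_\#\mu,v_\#\nu)=\min_{\pi}\int|\langle v,x-x'\rangle|^p\,d\pi(x,x'),\tag{1}$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. The function $h$ is even and $p$-homogeneous. Write

$$\bar h=\mathbb Eh(U)=\mathrm{SW}_p^p(\mu,\nu),\qquad \sigma_h^2=\operatorname{Var}h(U),\qquad \kappa=1+\sigma_h^2/\bar h^2.$$

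To compare different dimensions we use the normalization

$$\mathsf S^p(\mu,\nu)=\frac{\mathbb Eh(g)}{\mathbb E|Z|^p}=\frac{\mathbb E|g|^p}{\mathbb E|Z|^p}\,\bar h,\qquad \Lambda=\frac{W_p(\mu,\nu)}{\mathsf S(\mu,\nu)}.$$

The metric $\mathsf S$ satisfies $\mathsf S\le W_p$ and $\mathsf S(\delta_x,\delta_{x'})=|x-x'|$. Appending zero coordinates does not change it.

**Hierarchical projections.** The bank $A=[a_1,\dots,a_k]$ has independent uniform unit columns. The mixing vectors $\psi_\ell$ are independent and uniform on $\mathbb S^{k-1}$. Set

$$\widehat D_{k,L}=\frac1L\sum_{\ell=1}^Lh(A\psi_\ell),\qquad \widehat D_{k,\infty}=\mathbb E_\psi h(A\psi),\qquad V_b(k)=\operatorname{Var}\widehat D_{k,\infty}.$$

The vector $A\psi$ is spherically symmetric. Hence both estimators have mean $\bar D=\bar h\,\mathbb ER^p$, where $R=|A\psi|$. The factor $\mathbb ER^p$ does not depend on the data and equals one for $p=2$ (Anonymous, 2027, Theorem 1).

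For a matrix $G\in\mathbb R^{m\times k}$ of independent standard Gaussians, the *Gaussian map* is $\Pi_G=\lambda_k^{-1/p}G^\top$, where $\lambda_k=\mathbb E|z|^p$ and $z\sim\mathcal N(0,I_k)$. At $p=2$ this is the usual $G^\top/\sqrt k$. We write $\Pi\mu$ for the push-forward of $\mu$ under a linear map $\Pi$.

**Projection algorithms.** The input consists of two lists of at most $n$ points, each carrying the uniform measure. A query $v\in\mathbb R^m$ returns the labeled inner products of $v$ with all the points. Queries may be adaptive and randomized, and other computation is free. Let $k^\star(m,n,\varepsilon,\delta)$ be the least number of queries that suffices to estimate $\mathrm{SW}_p^p$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, on every input. For $n\ge2$, abbreviate

$$K(n,\varepsilon,\delta)=\varepsilon^{-2}\log^2n\,\log(1/\delta).$$

## 4 STATISTICAL AND COMPUTATIONAL PROPERTIES

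### 4.1 Concentration of the shared bottleneck

We first replace the unit bank by a Gaussian one, at the price of changing the mixing law. For a random vector $y\in\mathbb R^k$ independent of $G$, define

$$F_y(G)=\frac{\mathbb E_y\,h(Gy)}{\mathbb E|y|^p\ \mathbb Eh(g)}.\tag{2}$$

It has mean one. For standard Gaussian $y$, it equals $\mathsf S^p(\Pi_G\mu,\Pi_G\nu)/\mathsf S^p(\mu,\nu)$.

**Lemma 1 (Gaussian representation of the unit bank).** Let $A$ consist of the normalized columns of $G$. Let $y$ have independent coordinates distributed as $\sqrt m\,U_1$, with $U$ uniform on $\mathbb S^{m-1}$. Then $Gy=\sqrt m\,Az$, where $z\sim\mathcal N(0,I_k)$ is independent of $A$. Consequently,

$$\widehat D_{k,\infty}/\bar D=\mathbb E[F_y(G)\mid A].$$

*Proof.* Put $z_i=|G_i|y_i/\sqrt m$, where $G_i$ is the $i$th column. These variables are independent of each other and of $A$. Each has the law of $|g|U_1$ with $g$ and $U$ independent, which is $\mathcal N(0,1)$. By homogeneity, both sides of the last identity are constant multiples of $\mathbb E_\psi h(A\psi)$, and both have mean one. □

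**Theorem 1 (Sufficient bottleneck width).** Let $X$ be either $\widehat D_{k,\infty}/\bar D$ or $\mathsf S^p(\Pi_G\mu,\Pi_G\nu)/\mathsf S^p(\mu,\nu)$, and let $\varepsilon,\delta\in(0,1/2]$.

(a) If $k\ge C\log^2(e\kappa)$, then $\operatorname{Var}X\le C\log^2(e\kappa)/k$.

(b) If $k\ge C\varepsilon^{-2}\log^2(e\Lambda)\log(1/\delta)$, then $\Pr(|X-1|>\varepsilon)\le\delta$.

(c) If at least one of the measures has at most $n$ atoms, then $\Lambda\le Cn^3$ and $\kappa\le Cn^{6p}$. In particular, $k\ge CK(n,\varepsilon,\delta)$ suffices in (b).

*Proof sketch.* The $q$th centered moment of $F_y$ is an average of products of $q$ centered slices. Given the mixing vectors, their directions are jointly Gaussian, with correlation matrix within about $\sqrt{q/k}$ of the identity. Since $h$ is even, hypercontractivity shows that each factor contributes only about $\sqrt{q/k}\,\log(e\Lambda)$. Lemma 1 transfers the estimate to the unit bank. Appendices B.1 and B.2 give the proof. □

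**Corollary 1 (Precision with finitely many mixtures).** Let $0<\varepsilon\le1/2$. If $k\ge C\varepsilon^{-2}\log^2(e\kappa)$ and $L\ge C\varepsilon^{-2}\kappa$, then $\widehat D_{k,L}$ has relative RMS error at most $\varepsilon$.

Flat slicing needs $\varepsilon^{-2}(\kappa-1)$ matrix projections for this precision. For every pair with $\kappa\ge2$, the hierarchy thus sorts a comparable number of slices, while its number of matrix projections depends on $\kappa$ only through $\log^2(e\kappa)$.

### 4.2 Sensitivity to a single coordinate

Let $M_s=\operatorname{diag}(s,1,\dots,1)$ and $a=16\sqrt p$. The map $M_a$ changes $W_p$ by a factor of at most $a$. Its effect on the sliced distance can be far larger.

**Proposition 1 (Polynomial response to a bounded stretch).** For $n\ge C$, there are uniform $n$-point measures $\mu_0,\nu_0$ on $\mathbb R^{\lfloor\log n\rfloor}$ such that

$$\mathsf S^p(M_a\mu_0,M_a\nu_0)\ \ge\ n^{1/8}\,\mathsf S^p(\mu_0,\nu_0)>0.$$

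*Proof sketch.* Multiply the Gaussian density by $1\pm\sin(\omega x_1)$, with $\omega^2\asymp\log n$. A slice at cosine $\rho$ to the first axis damps the oscillation by $e^{-\omega^2(1-\rho^2)/2}$. Stretching that axis makes nearly aligned slices frequent enough to dominate the average, although they remain rare. Sampling $n$ points preserves these estimates (Appendix B.4). □

**Corollary 2 (Failure of flat slicing and of logarithmic width).** Embed the pair $(\mu,\nu)=(M_a\mu_0,M_a\nu_0)$ constructed in Appendix B.4 in any dimension $m\ge\log n$. For $n\ge C$, the following hold.

(a) We have $\kappa\ge n^c$. Let $B_1,\dots,B_L$ have a common spherically symmetric law with $0<\mathbb E|B_1|^p<\infty$, and arbitrary dependence. If $L\le n^c$, then with probability at least $1-n^{-c}$,

$$\frac1L\sum_\ell h(B_\ell)\le n^{-c}\,\mathbb Eh(B_1).$$

(b) Let $k\ge\log n$ and $\eta=\exp(-c\log^2n/k)$. With probability at least $1-3\eta$,

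$$\mathsf S^p(\Pi_G\mu,\Pi_G\nu)\le\eta\,\mathsf S^p(\mu,\nu).$$

Part (a) covers independent directions, orthogonal frames, and randomly rotated equal-weight quadratures. In part (b), take $k=\lceil\zeta\log n\rceil$ with a large constant $\zeta$. With probability tending to one, $\Pi_G$ then preserves all distances among the $2n$ points within one percent, and it also shrinks the sliced distance by a power of $n$.

### 4.3 Optimality among projection algorithms

A different estimator might correct this shrinkage or choose better queries. The next result shows that it could save at most a constant factor.

**Theorem 2 (Projection complexity).** For all $m\ge1$, $n\ge2$, $0<\varepsilon\le1/2$, and $0<\delta\le1/16$,

$$c\min\{m,K(n,\varepsilon,\delta)\}\ \le\ k^\star(m,n,\varepsilon,\delta)\ \le\ C\min\{m,K(n,\varepsilon,\delta)\}.$$

The estimator $\widehat D_{k,L}/\mathbb ER^p$ achieves the required accuracy with $k=\lceil CK\rceil$ and $L=\lceil Cn^{6p}/(\varepsilon^2\delta)\rceil$.

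*Proof sketch.* Somewhere along the stretch in Proposition 1, a further stretch by $1+O(\varepsilon/\log n)$ multiplies $\mathsf S^p$ by $e^{5\varepsilon}$. Embed one of these two configurations in $\mathbb R^m$ by a Gaussian map, which preserves its sliced distance by Theorem 1. Each query then reveals at most one Gaussian sample whose variance encodes the stretch. Distinguishing the two variances takes order $K$ samples (Appendix B.6). □

### 4.4 Data-dependent bottlenecks

When one bank serves a whole collection of distributions, it could be learned from that collection.

**Theorem 3 (Optimal linear dimension reduction).** Let $n,N\ge2$ and $0<\varepsilon\le1/4$. Any $N$ measures with at most $n$ atoms each admit a linear map into dimension $k\le C\varepsilon^{-2}\log^2n\log N$ that preserves all pairwise values of $\mathsf S^p$ within a factor $1\pm\varepsilon$.

Conversely, suppose $N\ge\max\{C,(\varepsilon^{-1}\log n)^{12}\}$. There is a collection of at most $N$ such measures, in a symmetric log-space, for which every linear map with this property has

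$$k\ge c\,\varepsilon^{-2}\log^2n\,\log N.$$

For $W_p$, dimension $O(\varepsilon^{-2}(\log n+\log N))$ suffices. Slicing replaces this sum by the product $\log^2n\cdot\log N$. The proof is in Appendix B.7.

## 5 DISCUSSION AND CONCLUSION

At fixed accuracy, about $\log^2n$ random projections contain the sliced distance between two $n$-point sets. Mixing recovers it from a number of projections that is optimal in the worst case. The gain over flat slicing is modest when the directional variance is small, and it becomes exponential when rare directions carry the distance.

The savings concern matrix projections. By Corollary 2(a), the number of sorted mixtures must still be polynomial in $n$ in the worst case. The lower bounds cover projection access and linear maps, and do not cover other access such as pairwise distances. Our constants are not optimized, so the theorems do not prescribe a numerical width for a given benchmark. We make no claim about training gradients.

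## A NOTATION AND STANDARD INEQUALITIES

Norms of functions on $\mathbb R^m$ refer to standard Gaussian measure. Unmarked matrix norms are operator norms.

Call $y\in\mathbb R^k$ *admissible* if its coordinates are i.i.d., symmetric, almost surely nonzero, of variance one, and have even moments at most those of $Z$. A standard Gaussian vector is admissible. So is the vector of Lemma 1, because $\mathbb E|g|^{2j}\,\mathbb Ey_1^{2j}=m^j\,\mathbb EZ^{2j}$ and $\mathbb E|g|^{2j}\ge m^j$. For admissible $y$ and $u\ge1$,

$$\mathbb E|y|^u\asymp_u k^{u/2}.\tag{3}$$

The upper bound follows from Minkowski's inequality for $\sum_iy_i^2$. The lower bound follows from Hölder's inequality, since $\mathbb E|y|^2=k$ and $\mathbb E|y|^4\le3k^2$.

**(F1) Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1(i)). Let $(X_1,\dots,X_q)$ be centered Gaussian with covariance $\Gamma\otimes I_m$, where $\Gamma$ has unit diagonal and $\Gamma\preceq uI$. Then $\mathbb E\prod_j|f_j(X_j)|\le\prod_j\|f_j\|_u$.

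**(F2) Hypercontractivity** (Nelson, 1973). For $0\le\tau\le1$, let $P_\tau f(x)=\mathbb Ef(\tau x+\sqrt{1-\tau^2}\,g)$. This operator multiplies the degree-$j$ Hermite component by $\tau^j$, and $\|P_\tau f\|_2\le\|f\|_{1+\tau^2}$.

**(F3) Sample covariance** (Vershynin, 2018, Theorem 4.6.1). Let $Y\in\mathbb R^{k\times q}$ have i.i.d. admissible columns. With probability at least $1-2e^{-u^2}$, we have $\|Y^\top Y/k-I\|\le C\max\{\xi,\xi^2\}$, where $\xi=(\sqrt q+u)/\sqrt k$.

**(F4) Testing** (Tsybakov, 2009, Lemma 2.6). The two error probabilities of any test between laws $Q_0$ and $Q_1$ sum to at least $\frac12e^{-\mathrm{KL}(Q_0\|Q_1)}$.

**(F5) One-dimensional transport.** For laws on $\mathbb R$ with distribution functions $F$ and $F'$,

$$W_p^p\le p2^{p-1}\int|t|^{p-1}|F(t)-F'(t)|\,dt.$$

Indeed, $|x-x'|^p\le2^{p-1}|\phi(x)-\phi(x')|$ for $\phi(x)=\operatorname{sign}(x)|x|^p$. Integrating over the monotone coupling gives the claim.

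## B PROOFS

### B.1 Moments of a Gaussian bank

Put $f=h/\mathbb Eh(g)$, so that $f$ is nonnegative, even, and of mean one. In this subsection $q\ge2$ is an even integer, and $H\ge1$ satisfies

$$\|f\|_{1+t}\le e^{Ht}\qquad(0\le t\le q-1).\tag{4}$$

**Lemma 2 (Centered products).** Let $(X_1,\dots,X_q)$ be centered Gaussian with covariance $\Gamma\otimes I_m$, where $\Gamma$ has unit diagonal. With $t=\|\Gamma-I\|$,

$$\Big|\mathbb E\prod_{j=1}^q\big(f(X_j)-1\big)\Big|\le\big(eHt\,e^{Ht}\big)^q.$$

*Proof.* The eigenvalues of $\Gamma$ lie in $[0,q]$, so $t\le q-1$. If $t=0$, the left side vanishes. If $t>1/H$, then (F1) and (4) bound it by

$$\|f-1\|_{1+t}^q\le(2e^{Ht})^q\le(2Ht\,e^{Ht})^q.$$

Suppose $0<t\le1/H$. The matrix $\Gamma'=I+(\Gamma-I)/t$ has unit diagonal and $0\preceq\Gamma'\preceq2I$. We may therefore write $X_j=\sqrt t\,X_j'+\sqrt{1-t}\,g_j$, where $X'$ has covariance $\Gamma'\otimes I_m$ and the $g_j$ are independent standard Gaussian vectors. Integrating out the $g_j$ and applying (F1) bounds the left side by $\|P_{\sqrt t}f-1\|_2^q$.

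Let $f_{[j]}$ be the Hermite components of $f$. Evenness gives $f_{[1]}=0$. Since $Ht\le1$, (F2) and (4) yield

$$\|P_{\sqrt t}f-1\|_2^2=\sum_{j\ge2}t^j\|f_{[j]}\|_2^2\le(Ht)^2\|P_{H^{-1/2}}f\|_2^2\le(Ht)^2\|f\|_{1+1/H}^2\le(eHt)^2.\qquad\square$$

**Lemma 3 (Correlations of the mixing vectors).** Let $y^1,\dots,y^q\in\mathbb R^k$ be i.i.d. and admissible, with $q\le k$. Let $\Gamma$ be the Gram matrix of the vectors $\hat y^j=y^j/|y^j|$, and put $t=\|\Gamma-I\|$. For an absolute constant $c_0\in(0,1]$,

$$\mathbb E\exp\big(c_0\sqrt{qk}\,t\big)\le C^q.$$

*Proof.* Let $\Sigma_{ij}=\langle y^i,y^j\rangle/k$ and $s=\|\Sigma-I\|$. Let $J$ count the indices with $\Sigma_{jj}<1/2$.

If $J=0$, then $t\le2\|\Sigma-\operatorname{diag}\Sigma\|\le4s$. If $J\ge1$, then $s>1/2$, and separating the $J$ short vectors gives

$$t\le\|\Gamma\|=\Big\|\sum_j\hat y^j(\hat y^j)^\top\Big\|\le J+2(1+s).$$

In both cases $t\le6s+J$.

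By (F3) and $q\le k$, we have $\Pr(\sqrt{qk}\,s>C(q+u^2))\le2e^{-u^2}$. Hence $\mathbb Ee^{12c_0\sqrt{qk}\,s}\le C^q$ for small $c_0$.

Next, $\mathbb Ee^{-\lambda y_1^2}\le e^{-\lambda+3\lambda^2/2}$ for $\lambda\ge0$. Chernoff's bound at $\lambda=1/6$ gives $\Pr(\Sigma_{jj}<1/2)\le e^{-k/24}$. These events are independent, so for $c_0\le1/48$,

$$\mathbb Ee^{2c_0\sqrt{qk}\,J}\le(1+e^{2c_0k-k/24})^q\le2^q.$$

Cauchy–Schwarz completes the proof. □

**Proposition 2 (Moment bound).** If $y$ is admissible, (4) holds, and $k\ge16c_0^{-2}H^2q$, then

$$\big(\mathbb E|F_y(G)-1|^q\big)^{1/q}\le CH\sqrt{q/k}.$$

*Proof.* Let $w(y)=|y|^p/\mathbb E|y|^p$. By (3), $\mathbb Ew^2\le C$. Homogeneity gives

$$F_y(G)-1=\mathbb E_y\big[w(y)\,(f(G\hat y)-1)\big].$$

Expand the $q$th power using independent copies $y^1,\dots,y^q$. Fubini's theorem applies because $f\in L^q$. Given these copies, the vectors $G\hat y^j$ have covariance $\Gamma\otimes I_m$. Lemma 2 and Cauchy–Schwarz give

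$$\mathbb E(F_y-1)^q\le(\mathbb Ew^2)^{q/2}\,\Big(\mathbb E\big(eHt\,e^{Ht}\big)^{2q}\Big)^{1/2}.$$

Set $\tau=c_0\sqrt{k/q}\,t$ and $\theta=c_0^{-1}H\sqrt{q/k}\le1/4$. Then $Ht=\theta\tau$, and

$$eHt\,e^{Ht}\le e\theta\tau e^{\tau/4}\le4\theta e^{\tau/2}.$$

Lemma 3 states that $\mathbb Ee^{q\tau}\le C^q$. Thus $\mathbb E(F_y-1)^q\le(C\theta)^q$. □

### B.2 Proof of Theorem 1 (sufficient width)

By Lemma 1 and conditional Jensen, Proposition 2 bounds the centered $q$th moment of both choices of $X$.

**Variance.** Polar coordinates and (3) give

$$\kappa\le\|f\|_2^2=\kappa\,\frac{\mathbb E|g|^{2p}}{(\mathbb E|g|^p)^2}\le C\kappa.\tag{5}$$

For $0\le t\le1$, Hölder's inequality gives

$$\mathbb Ef^{1+t}\le(\mathbb Ef)^{1-t}(\mathbb Ef^2)^t=\|f\|_2^{2t}.\tag{6}$$

Thus (4) holds with $q=2$ and $H=C\log(e\kappa)$. This proves (a).

**Tails.** Insert a $W_p$-optimal coupling in (1) and apply Minkowski's inequality. For $u\ge1$,

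$$\|f\|_u\le\frac{(\mathbb E|Z|^{pu})^{1/u}}{\mathbb E|Z|^p}\,\Lambda^p\le Cu^{p/2}\Lambda^p.\tag{7}$$

Use (6) for $t\le1$ and (7) for $t\ge1$. Then (4) holds for every $q$ with $H=C\log(e\Lambda)$. Take the smallest even $q\ge\log(1/\delta)$, which is at most $4\log(1/\delta)$. Under the hypothesis of (b), Proposition 2 gives $\mathbb E|X-1|^q\le(\varepsilon/e)^q$. Markov's inequality proves (b).

**Finitely many atoms.** First suppose that both measures have at most $n$ atoms. Since $\Pr(|Z|<\theta)\le\theta$, with probability at least $1/2$ every pair of a $\mu$-atom $x$ and a $\nu$-atom $x'$ satisfies

$$|\langle g,x-x'\rangle|\ge|x-x'|/(2n^2).$$

On this event, (1) gives $h(g)\ge(2n^2)^{-p}W_p^p(\mu,\nu)$. Hence $W_p\le Cn^2\mathsf S$ for such pairs.

Now let $\mu$ have atoms $x_1,\dots,x_n$, and let $\nu$ be arbitrary. Let $\nu'$ be the image of $\nu$ under a nearest-atom map. By (1),

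$$h(g)\ge\int\min_i|\langle g,x_i-x\rangle|^p\,d\nu(x).$$

For each $x$, the integrand is at least $(2n)^{-p}\min_i|x_i-x|^p$ with probability at least $1/2$. Therefore $W_p(\nu,\nu')\le Cn\,\mathsf S(\mu,\nu)$. The first case, the triangle inequalities, and $\mathsf S\le W_p$ now give

$$W_p(\mu,\nu)\le Cn^2\big(\mathsf S(\mu,\nu)+W_p(\nu,\nu')\big)+W_p(\nu,\nu')\le Cn^3\,\mathsf S(\mu,\nu).$$

Finally, (5) and (7) give $\kappa\le C\Lambda^{2p}$. □

### B.3 Proof of Corollary 1

By Lemma 1, $\sqrt m\,|z|R$ and $|y||g|$ have the same law, with independent factors in each product. Thus (3) gives $\mathbb ER^u\asymp_u1$. The slices are conditionally independent given $A$, so

$$\frac{\mathbb E(\widehat D_{k,L}-\widehat D_{k,\infty})^2}{\bar D^2}\le\frac{\mathbb ER^{2p}}{(\mathbb ER^p)^2}\,\frac\kappa L\le\frac{C\kappa}L.\tag{8}$$

Adding the bound of Theorem 1(a) proves the claim. □

### B.4 Proof of Proposition 1 (the hard pair)

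Put $r=\lfloor\log n\rfloor$ and $\omega=\sqrt{r/2}$. Let $\alpha_\pm$ have densities $1\pm\sin(\omega x_1)$ with respect to standard Gaussian measure on $\mathbb R^r$. Let $h_*$ be their directional cost.

**Single slices.** For $v\ne0$, put $\rho=v_1/|v|$. Under Gaussian measure, the law of $x_1$ given $\langle v/|v|,x\rangle=t$ is $\mathcal N(\rho t,1-\rho^2)$. The projections of $\alpha_\pm$ on $v/|v|$ therefore have densities

$$1\pm b(v)\sin(\omega\rho t),\qquad b(v)=e^{-r(1-\rho^2)/4},$$

with respect to $\mathcal N(0,1)$. Their distribution functions differ by at most $2b(v)\Pr(Z>|t|)$. By (F5),

$$h_*(v)\le C|v|^p\,b(v).\tag{9}$$

Testing against the 1-Lipschitz function $\sin(\omega\rho t)/\omega$ shows that their $W_1$ distance is at least $b(v)(1-e^{-r\rho^2})/\omega$. Hence, for $r\ge2$,

$$h_*(v)\ge\big(|v|\,b(v)/(2\omega)\big)^p\qquad\text{if }\rho^2\ge1/2.\tag{10}$$

**Three averages.** Write $g=(g_1,g')$, and let $\mathcal G=\{a^2g_1^2>|g'|^2\ge r/4\}$. We claim that

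$$\mathbb Eh_*(g)\le Cr^{p/2}e^{-r/4},\tag{11}$$

$$\mathbb Eh_*(M_ag)\ge cr^{-1/2}e^{-r/16},\tag{12}$$

$$\mathbb E\big[h_*(M_ag)\mathbf 1_{\mathcal G^c}\big]\le Cr^{p/2}e^{-r/8}.\tag{13}$$

For (11), use (9) and polar coordinates. The moment comparison in Appendix A gives $\mathbb Ee^{rU_1^2/4}\le\mathbb Ee^{Z^2/4}=\sqrt2$.

For (12), the event $\{g_1^2\ge r/16,\ |g'|^2\le2r\}$ has probability at least $cr^{-1/2}e^{-r/32}$. On it, $v=M_ag$ satisfies $|v|\ge2\omega$ and $1-\rho^2\le32/a^2=1/(8p)$. Then (10) gives $h_*(v)\ge e^{-r/32}$.

For (13), note that $b(M_ag)\le e^{-r/8}$ when $a^2g_1^2\le|g'|^2$. The rest of $\mathcal G^c$ lies in $\{|g'|^2<r/4\}$. This event is independent of $g_1$, and Chernoff's bound gives

$$\Pr(|g'|^2<r/4)\le e^{3r/8}2^{-(r-1)}\le2e^{-r/8}.\tag{14}$$

Apply (9) on both parts.

**Discretization.** Let $\mu_0,\nu_0$ be empirical measures of $n$ independent samples from $\alpha_+,\alpha_-$. Let $h_0$ be their directional cost, and put

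$$\mathcal E(v)=W_p^p(v_\#\mu_0,v_\#\alpha_+)+W_p^p(v_\#\nu_0,v_\#\alpha_-),$$

$$\operatorname{rad}(\mu,\nu)=W_p(\mu,\delta_0)+W_p(\nu,\delta_0).$$

In any unit direction, the projected densities are at most twice the Gaussian density. The empirical distribution functions therefore have mean absolute error at most $\sqrt{2\Pr(Z>|t|)/n}$ at $t$. By (F5), the expectation of $\mathcal E(v)$ over the samples is at most $C|v|^pn^{-1/2}$. By Markov's inequality, we can fix samples such that

$$\mathbb E\mathcal E(g)+\mathbb E\mathcal E(M_ag)\le Cr^{p/2}e^{-r/2},\qquad\operatorname{rad}(\mu_0,\nu_0)\le C\sqrt r.$$

The triangle inequality gives $h_0\le3^{p-1}(h_*+\mathcal E)$ and $h_*\le3^{p-1}(h_0+\mathcal E)$. Thus (11)–(13) also hold for $h_0$ when $n$ is large. The ratio of (12) to (11) is at least $cr^{-(p+1)/2}e^{3r/16}\ge n^{1/8}$. Also, (12) implies $\mu_0\ne\nu_0$. □

**Two further properties.** For large $n$, (12) and (13) give

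$$\mathbb E\big[h_0(M_ag)\mathbf 1_{\mathcal G^c}\big]\le n^{-1/20}\,\mathbb Eh_0(M_ag).\tag{15}$$

For $1\le s\le a$, Theorem 1(c) gives

$$\mathsf S(M_s\mu_0,M_s\nu_0)\ge cn^{-3}W_p(M_s\mu_0,M_s\nu_0)\ge cn^{-3}a^{-1}\,\mathsf S(M_a\mu_0,M_a\nu_0).$$

Together with (12), this implies

$$\operatorname{rad}(M_s\mu_0,M_s\nu_0)\le Cn^4\,\mathsf S(M_s\mu_0,M_s\nu_0)\qquad(1\le s\le a).\tag{16}$$

### B.5 Proof of Corollary 2

Regard $\mathcal G$ as a condition on the first $r$ coordinates of $\mathbb R^m$.

**Few slices.** The cone $\mathcal C=\{a^2v_1^2>v_2^2+\dots+v_r^2\}$ contains $\mathcal G$. By (14) and the Gaussian tail bound, it has Gaussian measure at most $4e^{-r/(8a^2)}$. The same bound holds under any spherically symmetric law. By homogeneity and (15),

$$\mathbb E\big[h(B_1)\mathbf 1_{B_1\notin\mathcal C}\big]\le n^{-1/20}\,\mathbb Eh(B_1).$$

A union bound and Markov's inequality show that the average of the $h(B_\ell)$ exceeds $n^{-1/40}\,\mathbb Eh(B_1)$ with probability at most $4Le^{-r/(8a^2)}+n^{-1/40}$. Cauchy–Schwarz also gives $(1-n^{-1/20})^2\le\kappa\Pr(U\in\mathcal C)$. Taking $c$ small proves (a).

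**Narrow Gaussian maps.** The ratio in question is $X=\mathbb E_\psi f(G\psi)$. Let $T$ be the squared norm of the first row of $G$. Put $\theta=r/(4a^2)$, so that $4\le\theta\le k$ for large $n$.

For a fixed unit $\psi$ and $g=G\psi$, we have $T=g_1^2+T'$, where $T'\sim\chi^2_{k-1}$ is independent of $g$. On $\mathcal G$ we have $g_1^2\ge\theta$. For $0\le u\le j$, each one-sided deviation of $\chi_j^2$ from its mean by $u$ has probability at most $e^{-u^2/(8j)}$. Using (15), we obtain

$$\mathbb E\big[X\mathbf 1_{T\le k-1+\theta/2}\big]\le n^{-1/20}+e^{-\theta^2/(32k)},\qquad\Pr(T>k-1+\theta/2)\le e^{-\theta^2/(128k)}.$$

Since $k\ge\log n$, each of the three terms on the right is at most $\eta^2$ when $c$ is small. Markov's inequality gives $\Pr(X>\eta)\le2\eta+\eta^2\le3\eta$. □

### B.6 Proof of Theorem 2 (projection complexity)

**Upper bound.** The $m$ coordinate queries reveal the input. For the hierarchical estimator, apply Theorem 1(b,c) with $\varepsilon/2$ and $\delta/2$, and apply Chebyshev's inequality to (8). If $\mu=\nu$, the estimator is exactly zero.

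**Lower bound.** Estimating $\mathrm{SW}_p^p$ is equivalent to estimating $\mathsf S^p$. We prove a distributional statement that also serves for Theorem 3. We allow real $n\ge2$; replacing $n$ by $\lfloor n\rfloor$ affects only constants.

**Lemma 4 (Hard input distribution).** There are constants $c_1\le1\le C_1,C_2$ with the following property. Let $\varepsilon\le1/2$, $\delta\le1/16$, $K=K(n,\varepsilon,\delta)$, and $m\ge C_1K$. Call a pair *regular* if

$$\operatorname{rad}(\mu,\nu)\le C_2\,mn^5\delta^{-1}\,\mathsf S(\mu,\nu).$$

There is a distribution on inputs in $\mathbb R^m$ such that, for every algorithm making at most $c_1K$ queries, the following event has probability greater than $\delta$: the input is regular and the relative error exceeds $\varepsilon$.

*Proof.* **Two nearby configurations.** We first find pairs $(\mu^0,\nu^0)$ and $(\mu^1,\nu^1)=(M_{e^\Delta}\mu^0,M_{e^\Delta}\nu^0)$, in a dimension $r\le n$, whose sliced distances $\mathsf S_0,\mathsf S_1$ satisfy

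$$0<\Delta\le\frac{C\varepsilon}{\log n},\qquad\mathsf S_1^p\ge e^{5\varepsilon}\mathsf S_0^p>0,\qquad\operatorname{rad}(\mu^\beta,\nu^\beta)\le Cn^4\mathsf S_\beta\quad(\beta=0,1).\tag{17}$$

For large $n$, divide $[0,\log a]$ into $J=\lfloor\log n/(40\varepsilon)\rfloor$ equal intervals. By Proposition 1, the function $s\mapsto\log\mathsf S^p(M_{e^s}\mu_0,M_{e^s}\nu_0)$ gains at least $\frac18\log n\ge5\varepsilon J$ in total. It therefore gains at least $5\varepsilon$ on one interval. Take the endpoints of that interval and use (16). For bounded $n$, take $(\mu^0,\nu^0)=(\delta_0,\delta_1)$ on $\mathbb R$ and $\Delta=5\varepsilon$.

**Random embedding.** Draw a uniform bit $\beta$ and a standard Gaussian matrix $\Xi\in\mathbb R^{m\times r}$. The input is the image of $(\mu^\beta,\nu^\beta)$ under the Gaussian map $\lambda_m^{-1/p}\Xi$.

By Theorem 1 with width $m\ge C_1K$, the input has $\mathsf S^p\in(1\pm\varepsilon)\mathsf S_\beta^p$ except with probability $\delta$. By Markov's inequality, $\|\Xi\|_F^2\le mn/\delta$ except with probability $\delta$. When both events hold, (17) and $\lambda_m\ge c$ show that the input is regular.

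Suppose that an algorithm with $k\le m$ queries has probability at most $\delta$ of receiving a regular input and erring on it. With probability at least $1-3\delta$, its output then lies in

$$\big[(1-\varepsilon)^2\mathsf S_\beta^p,\ (1+\varepsilon)^2\mathsf S_\beta^p\big].$$

The intervals for $\beta=0$ and $\beta=1$ are disjoint, because $((1+\varepsilon)/(1-\varepsilon))^2<e^{5\varepsilon}$ on $(0,1/2]$. We obtain a test for $\beta$ whose two error probabilities sum to at most $6\delta$.

**Information per query.** Strengthen the oracle so that a query $v$ returns $M_{e^{\beta\Delta}}\Xi^\top v$. This vector and the fixed pair $(\mu^0,\nu^0)$ determine the original answer. The new answer is linear in $v$, so by Gram–Schmidt we may assume that the algorithm makes exactly $k$ orthonormal queries.

Given the past, the restriction of $\Xi^\top$ to the orthogonal complement of the previous queries is still standard Gaussian. Given $\beta$, the answers are therefore independent with law $\mathcal N(0,M_{e^{\beta\Delta}}^2)$, whatever the adaptive strategy. The divergence between the two transcript laws is

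$$k\,\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,e^{2\Delta})\big)=k\Big(\Delta+\frac{e^{-2\Delta}-1}2\Big)\le k\Delta^2.$$

By (F4), $12\delta\ge e^{-k\Delta^2}$. Since $\delta\le1/16$,

$$k\ge\Delta^{-2}\log\frac1{12\delta}\ge\frac{\log(1/\delta)}{10\Delta^2}\ge cK.$$

Any $c_1<\min\{c,1\}$ proves the lemma. □

**All dimensions.** Lemma 4 gives the lower bound when $m\ge C_1K$. Suppose next that

$$C_1K(2,\tfrac12,\tfrac1{16})\le m<C_1K(n,\varepsilon,\delta).$$

Decrease $n$ and increase $\varepsilon$ and $\delta$ continuously until $C_1K=m$. This makes the problem easier, and Lemma 4 still requires more than $c_1m/C_1$ queries.

In the remaining case $m$ is bounded. At least one query is needed to distinguish $(\delta_0,\delta_0)$ from $(\delta_0,\delta_{e_1})$. □

### B.7 Proof of Theorem 3 (data-dependent maps)

For the upper bound, apply Theorem 1 to $\Pi_G$ with $\delta=N^{-2}$ and take a union bound over pairs.

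**The collection.** Use Lemma 4 with accuracy $2\varepsilon$ and $\delta=N^{-1/2}$. With $x=\varepsilon^{-1}\log n\ge2$, this gives $K=\frac18x^2\log N$. Let $m$ be the least number of the form $d(d+1)/2$ that is at least $C_1K$. Then $m\le Cx^2\log N$.

Take the measures $\delta_0,\delta_{e_1},\dots,\delta_{e_m}$, together with $\lfloor N/4\rfloor$ independent pairs from the distribution of Lemma 4. Since $x\le N^{1/12}$ and $N$ is large, there are at most $N$ measures. By padding with zeros, it suffices to exclude maps into dimension $k=\lfloor c_1K\rfloor\le m$.

**A finite grid of maps.** Let $\eta=c\varepsilon\delta/(m^2n^5)$. Consider the $k\times m$ matrices with entries in $\eta\mathbb Z\cap[-2,2]$. Their number is at most

$$(5/\eta)^{m^2}\le\exp(Cx^5\log^3N)\le\exp(CN^{5/12}\log^3N).$$

For a fixed grid matrix $\Pi'$, computing $\mathsf S^p(\Pi'\mu,\Pi'\nu)$ is a $k$-query algorithm. By Lemma 4, the probability that it has relative error at most $2\varepsilon$ on every regular sampled pair is at most

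$$e^{-\delta\lfloor N/4\rfloor}\le e^{-\sqrt N/5}.$$

For large $N$, a union bound lets us fix a collection on which every grid matrix fails for some regular pair.

**Rounding.** Suppose that a linear map $\Pi$ preserves this collection within $1\pm\varepsilon$. The Dirac measures force $|\Pi e_i|\le2$ for all $i$. Rounding its entries toward zero gives a grid matrix $\Pi'$ with $\|\Pi-\Pi'\|\le\eta m$. For every regular pair, the triangle inequality and $\mathsf S\le W_p$ give

$$\big|\mathsf S(\Pi\mu,\Pi\nu)-\mathsf S(\Pi'\mu,\Pi'\nu)\big|\le\eta m\operatorname{rad}(\mu,\nu)\le cC_2\,\varepsilon\,\mathsf S(\mu,\nu).$$

If the constant in $\eta$ is small enough, $\Pi'$ preserves $\mathsf S^p$ within $1\pm2\varepsilon$ on every regular sampled pair. This contradicts the choice of the collection. □
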